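\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\m}{\mathrm{m}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\it Proof.}}{\hfill$\square$\medskip}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf Freezing in the Mean-Field Dynamics of Weakly Coupled\\[4pt] Random Networks with Bistable Units}

\vspace{0.3in}
{\bf Abstract}
\end{center}

Random networks of bistable firing-rate units have been reported to stay chaotic for exponentially long times, even when they possess many stable fixed points. We show that, in the mean-field limit, this chaos is absent at weak coupling. For every self-coupling $s>1$ and all gains below a positive constant $g_0(s)$, we prove that the mean-field dynamics started from standard Gaussian initial conditions converges almost surely to a fixed point. The dynamics opens a pseudogap in the distribution of distances to the switching threshold, and the fixed point it selects lies well inside the mean-field stability boundary. At the same gains, the stationary mean-field equations have no nonzero solution with a decaying autocorrelation.

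\section*{Introduction}

A cluster of neurons that excite one another can hold either of two levels of activity, and in a firing-rate description it becomes a single bistable unit. A randomly wired collection of such units is a source of slow fluctuations if they keep switching, and a memory if they stop. Stern, Sompolinsky and Abbott (2014) studied this system by adding a self-coupling $s$ to the random network with gain $g$ of Sompolinsky et al.\ (1988). They found a region with exponentially many stable fixed points. From numerical solutions and simulations, they concluded that a chaotic mean-field state exists throughout this region, with a correlation time that diverges at large $s$ and small $g$, and that finite networks leave it only after a time exponential in their size.

We ask whether the fluctuations can always sustain the switching that produces them and, if they cannot, which fixed point the network selects. Ordinary perturbation theory in $g$ does not decide this. The inputs are Gaussian, so at any $g>0$ some units lie arbitrarily close to a saddle-node bifurcation. A unit whose input is within $\Delta$ of the bifurcation has susceptibility of order $\Delta^{-1/2}$, and a positive density of units at $\Delta=0$ makes the mean squared susceptibility infinite. Moreover, flipping a fraction $f$ of the units moves every input by about $g\sqrt f$, which would flip a further fraction proportional to $\sqrt f\gg f$. Both effects favor perpetual activity, however small $g$ is. We prove that at weak coupling the dynamics removes the vulnerable units and comes to rest.

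A depletion of nearly unstable elements is called a pseudogap in the physics of glasses (M\"uller and Wyart, 2015), and our expectation of an arrested state was guided by the model of H\'ebraud and Lequeux (1998), in which threshold elements generate their own noise. The closest work on networks concerns binary units, where strong self-coupling was found, by replica calculations and simulations, to make fixed points dynamically accessible (Scardecchia, 2025). Binary units have no divergent susceptibility and do not move between flips. For continuous bistable units, later studies have addressed slow time scales (Stern et al., 2023) and the number of stable states (Marino et al., 2026). Rigorous mean-field theories such as those of Ben Arous and Guionnet (1995) and Cabana and Touboul (2013) derive the limiting equations on bounded time intervals. We know of no earlier proof of their long-time behavior in the deterministic bistable model.

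We begin by stating the results and describing the mean-field tools. We then analyze the dynamics from random initial conditions, and finally the stationary solutions.

\section*{The Model and Main Results}

The network has $N$ units obeying
\begin{equation}
\frac{dx_i}{dt}=F(x_i)+g\sum_{j\ne i}J_{ij}\tanh x_j,\qquad F(x)=-x+s\tanh x,
\label{net}
\end{equation}
where the $J_{ij}$ are independent Gaussians with mean $0$ and variance $1/N$. We fix $s>1$. Then $F$ has zeros at $0$ and $\pm x_0$, and local extrema $F(\pm x_\m)=\pm\eta_\m$, where $\cosh^2x_\m=s$. As $N\to\infty$, a typical unit obeys
\begin{equation}
\frac{dx}{dt}=F(x)+\eta(t),\qquad \E[\eta(t)\eta(u)]=g^2\,\E[r(t)r(u)],\qquad r=\tanh x,
\label{mf}
\end{equation}
where $\eta$ is a centered Gaussian process.

\begin{theorem}
For every $s>1$ there are $g_0>0$ and $K$ such that the following holds for $0<g<g_0$. Let $(x,\eta)$ be the mean-field solution whose initial value $x(0)=\xi$ is standard Gaussian and independent of $\eta$.
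\begin{enumerate}
\item[(a)] As $t\to\infty$, $(x(t),\eta(t))$ converges almost surely and in mean square. The limit satisfies $F(x_\infty)+\eta_\infty=0$ and $|x_\infty|>x_\m$, and $\P(\sgn x_\infty\ne\sgn\xi)\le Kg\ln(1/g)$.
\item[(b)] The distance to the switching threshold, $\Delta_\infty=\eta_\m+\eta_\infty\sgn x_\infty$, satisfies $\P(\Delta_\infty<\delta)\le2\delta^{3/2}$ for $0<\delta\le\eta_\m/10$. As $\delta\to0$ at fixed $g$, this probability is $O(\delta^p)$ for every $p<2$.
\item[(c)] The stability parameter $Q=g^2\,\E[(\cosh^2x_\infty-s)^{-2}]$ is at most $Kg^2$.
\item[(d)] Start the network \eqref{net} from independent standard Gaussians, independent of $J$. For every $\varepsilon>0$ there is a time $T_\varepsilon$, not depending on $N$, such that for every fixed $T>T_\varepsilon$,
\[
\lim_{N\to\infty}\P\left(\sup_{T_\varepsilon\le t,u\le T}\frac1N\sum_{i=1}^N\Big[\dot x_i(t)^2+\big(x_i(t)-x_i(u)\big)^2\Big]>\varepsilon\right)=0 .
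\]
\end{enumerate}
\end{theorem}

The parameter $Q$ is that of Stern et al.\ (2014). Their stability condition is $Q\le1$, and their count of stable fixed points is dominated by $Q=1$. The dynamics thus selects a fixed point unlike those that dominate the count. Part (d) says that the lifetime of the transient, measured at any fixed tolerance, stays bounded as $N$ grows.

Theorem 1 leaves room for a stationary chaotic state that these initial conditions miss. The second result excludes it.

\begin{theorem}
For every $s>1$ there is $g_0>0$ such that, for $0<g<g_0$, every jointly stationary solution $(x,\eta)$ of equation~\eqref{mf} has an autocorrelation $C(\tau)=\E[r(0)r(\tau)]$ with purely atomic spectrum. In particular, if $C(\tau)$ has a limit as $\tau\to\infty$, the solution is constant in time.
\end{theorem}

Throughout, $c$ and $K$ denote positive constants that depend only on $s$ and may change from line to line. All inequalities are asserted for $g$ sufficiently small in terms of $s$.

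\section*{The Mean-Field Approach}

\subsection*{The Large-Network Limit}

Take a probability space generated by independent standard Gaussians $\xi,Z_1,Z_2,\dots$, and let $W$ be a linear isometry of $L^2$ that maps an orthonormal basis to the $Z_n$. The equation $\dot x=F(x)+gW\tanh x$, with $x(0)=\xi$, is a Lipschitz differential equation in $L^2$. Its solution, with $\eta=gWr$, is the solution meant in Theorem~1. The norms $\|x(t)\|_2$ and $\|\dot x(t)\|_2$ are bounded, so
\begin{equation}
\|\eta(t)\|_2\le g,\qquad \|\eta(t)-\eta(u)\|_2=g\|r(t)-r(u)\|_2\le Kg|t-u| .
\label{lip}
\end{equation}
Hence $\eta$ has a continuous version and equation~\eqref{mf} holds path by path.

The connection to finite networks is standard. On $[0,T]$, Euler's method approximates this equation in $L^2$. It also approximates equation~\eqref{net} in the norm $N^{-1/2}|\cdot|$, uniformly in $N$, because $\|J\|\le3$ with probability tending to one. The omitted diagonal of $J$ has norm tending to zero. For a fixed number of Euler steps we use the master theorem of Yang (2019). It states that empirical averages of polynomially bounded functions of the iterates converge to expectations in which the products $J\tanh x^{(n)}$ are replaced by centered jointly Gaussian variables, independent of $\xi$, with covariances $\E[\tanh x^{(n)}\tanh x^{(n')}]$. This is exactly the Euler scheme in $L^2$. Letting the step tend to zero gives
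\begin{equation}
\frac1N\sum_i\Big[\dot x_i(t)^2+\big(x_i(t)-x_i(u)\big)^2\Big]\longrightarrow \E\Big[\dot x(t)^2+\big(x(t)-x(u)\big)^2\Big]
\label{limit}
\end{equation}
in probability, uniformly for $t,u\le T$.

\subsection*{The Single Unit}

Put $w=\eta_\m/10$. Define $0<b<x_\m<b'<x_0$ by $F(b)=F(b')=7w$, and let $2\lambda=-F'(b')$. We have $-1\le F'\le s$ everywhere, $F'\ge c$ on $[-b,b]$, and $F'\le-2\lambda$ for $|x|\ge b'$. We use the following facts, and their mirror images, freely.
\begin{itemize}
\item Solutions are increasing functions of the initial value and of the input.
\item While the input is positive, zero can be crossed only upward. While it is at least $w$, a nonnegative solution enters $[x_0,\infty)$ within a time $K$ and stays there.
\item Crossing $-b$ or $-b'$ upward requires an input of at least $7w$. While the input is at most $6.5w$, a solution below $-b$ enters $(-\infty,-b']$ within a time $K$.
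\end{itemize}

\subsection*{The Gaussian Input}

For a time interval $I$, define
\[
D(I)=\sup_{t,u\in I}\|\eta(t)-\eta(u)\|_2\le 2g,\qquad \osc_I\eta=\sup_{t,u\in I}\big(\eta(t)-\eta(u)\big).
\]
We need three classical results (Bogachev, 1998; Adler and Taylor, 2007). The first is Dudley's bound: if $I$ is a union of $n(\varepsilon)$ intervals with $D\le\varepsilon$, for each $\varepsilon$, then $\E\osc_I\eta\le K\int_0^{D(I)}\sqrt{\ln n(\varepsilon)}\,d\varepsilon$. The second is concentration: for a centered Gaussian process with variances at most $\sigma^2$, a functional that is $1$-Lipschitz in the supremum norm deviates from its mean by more than $y$ with probability at most $2e^{-y^2/2\sigma^2}$.

For $0<d\le2g$, call an event \emph{$d$-negligible} if its probability is at most $Kd^{10}$. If $D(I)\le d$ and $|I|\le2/d$, these two results and equation~\eqref{lip} show that
\begin{equation}
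\E\osc_I\eta\le Kd\sqrt{\ln(1/d)},\qquad \{\osc_I\eta>d^{0.95}\}\ \text{is $d$-negligible}.
\label{short}
\end{equation}
The event $|\eta(t)-\eta(u)|>d^{0.95}$ is also $d$-negligible whenever $\|\eta(t)-\eta(u)\|_2\le d$.

The third result is the Cameron--Martin formula. Call a deterministic function of the form $h(t)=g\,\E[r(t)Y]$, with $Y\in L^2$, a \emph{shift}, and let $\|h\|$ be the least possible value of $\|Y\|_2$. Then $\sup|h|\le g\|h\|$. For the minimizing $Y$,
\begin{equation}
\E\,\Psi(\xi,\eta+h)=\E\Big[\Psi(\xi,\eta)\,e^{WY-\|h\|^2/2}\Big].
\label{cm}
\end{equation}
We write $x^h$ and $r^h$ for the solution with input $\eta+h$ and the same $\xi$.

The proof of Theorem~1 rests on a consequence of self-consistency: the average activity of any subpopulation is itself a shift. For an event $B$ determined by $(\xi,\eta)$,
\begin{equation}
\big\|\E[r(\cdot)\mid B]\big\|\le\frac1{g\sqrt{\P(B)}},\qquad
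\big\|\E[r^h(\cdot)-r(\cdot)\mid B]\big\|\le\frac{2e^{\|h\|^2/2}}{g\,\P(B)} .
\label{sub}
\end{equation}
The first bound follows by taking $Y=1_B/(g\P(B))$. The second follows from equation~\eqref{cm} with $\Psi=r(t)1_B(\xi,\eta-h)$, because the exponential factor has $L^2$ norm $e^{\|h\|^2/2}$.

\section*{Analysis of the Transient Dynamics}

We work on an interval $[0,T]$ for which
\begin{equation}
\E\sup_{[0,T]}|\eta|\le w .
\label{boot}
\end{equation}
Our estimates will not depend on $T$, and will eventually show that this assumption holds for all $T$. We measure switching by
\[
A(I)=\P(x\text{ has a zero in }I).
\]
The law of $(x,\eta)$ is invariant under a change of sign. Also, $\P(x(t)=0)=0$ for each $t$, since for given $\eta$ only one value of $\xi$ leads to $x(t)=0$. On $[0,T]$ we have $|x|\le R$, where $R=s+|\xi|+\sup_{[0,T]}|\eta|$. Finally, let
\[
\rho(d)=\big(\ln(1/d)\big)^{-3/5}.
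\]

\begin{lemma}
The shift $q(t)=\E[r(t)\sgn\xi]$ satisfies $c\le q\le1$ on $[0,T]$ and $\|q\|\le1/g$. For $0<d\le2g$ and a given interval $I\subset[0,T]$, the following events are $d$-negligible:
\begin{enumerate}
\item[(i)] $R>\ln(1/d)$;
\item[(ii)] $\osc_I\eta>3w$, provided $D(I)\le\rho(d)$;
\item[(iii)] $\int_IF'(x(t))\,dt\ge d^{-1/2}$, provided $|I|\ge1$;
\item[(iv)] $|x|\le b$ throughout $I$, provided $|I|\ge1/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The value $2q(t)$ is the mean difference in $r(t)$ between the solutions started at $|\xi|$ and $-|\xi|$ with the same input. This difference is nonnegative, and it is at least $2\tanh b$ when $|\xi|\ge b$ and $\sup|\eta|\le2w$. Hence $q\ge c$. The other bounds on $q$ are immediate.

Statements (i) and (ii) follow from equation~\eqref{boot} and concentration. For (iii), write $I=[\alpha,\beta]$ and consider
\[
\partial_\varepsilon x^{\varepsilon q}(\beta)\big|_{\varepsilon=0}=\int_0^\beta q(u)\exp\Big(\int_u^\beta F'(x)\Big)du\ \ge\ c\exp\Big(\int_IF'(x)\Big),
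\]
where we kept only $u\in[\alpha,\alpha+1]$. By equation~\eqref{cm}, the mean of the left side is at most $\|x(\beta)\|_2\|q\|\le K/d$. Markov's inequality gives (iii), and (iv) is a special case.
\end{proof}

We will prove the following two statements together, working from large scales to small ones. The first is the pseudogap, and the second is a contraction property of intervals with few flips.
\begin{description}
\item[$(\mathrm P_\delta)$] If $V=[t_1,t_2]\subset[0,T]$ has $|V|=\delta^{-10/9}$, $D(V)\le\delta^{10/9}$ and $A(V)\le\delta^2$, then
\[
\P\big(x<0\text{ on }V,\ |\eta(t_1)-\eta_\m|\le\delta\big)\le\delta^{3/2}.
\]
\item[$(\mathrm C_d)$] If $I=[\alpha,\beta]\subset[0,T]$ has $|I|\ge 2/d$, $D(I)\le d$ and $A(I)\le d^2$, then
\[
D([\alpha+1/d,\ \beta-1/d])\le d/4 .
\]
\end{description}
Here $0<\delta\le w$ and $0<d\le2g$. Neither statement contains an unspecified constant, so constants do not accumulate in the induction.

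\subsection*{Contraction Between Flips}

\begin{lemma}
If $(\mathrm P_\delta)$ holds for $d^{0.9}\le\delta\le w$, then $(\mathrm C_d)$ holds.
\end{lemma}

\begin{proof}
Put $\ell=1/d$ and $\varepsilon=d^{0.9}$, and fix $u,v\in[\alpha+\ell,\beta-\ell]$. By Lemma~1 and equation~\eqref{short}, outside an event of probability at most $2d^2$, the solution has no zero in $I$, $R\le\ln(1/d)$, and for $t=u$ and $t=v$,
\begin{equation}
|\eta-\eta(\alpha)|\le\varepsilon/4\ \text{ on }[t-\ell,t+\ell],\qquad \int_{t-\ell}^{t-\ell/2}F'(x)<d^{-1/2}.
\label{good}
\end{equation}
The exceptional event contributes at most $Kd$ to $\|r(u)-r(v)\|_2$. By symmetry it suffices to treat paths with $x<0$ on $I$. Put $z=x+x_\m$ and $\Delta=\eta_\m-\eta(\alpha)$. For $x\le0$,
\begin{equation}
c\min(z^2,1)\le F(x)+\eta_\m\le Kz^2,\qquad F'(x)\sgn z\ge c\min(|z|,1).
\label{fold}
\end{equation}
On the two windows $[t-\ell,t+\ell]$, the velocity is within $\varepsilon/4$ of $F(x)+\eta_\m-\Delta$. Note that $\varepsilon\ell/2>R$. There are three cases.

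If $\Delta<-\varepsilon$, the velocity exceeds $\varepsilon/2$ and $x$ reaches zero, which we have excluded.

If $|\Delta|\le\varepsilon$, the velocity exceeds $\varepsilon$ wherever $|z|>K\sqrt\varepsilon$. Then $z(t)>K\sqrt\varepsilon$ would produce a zero before $t+\ell$, and $z(t)<-K\sqrt\varepsilon$ would imply $x(t-\ell)<-R$. Thus $|x(u)-x(v)|\le K\sqrt\varepsilon$. For $\varepsilon\le\delta\le w$, the window $[\alpha,\alpha+\delta^{-10/9}]$ lies in $I$ and satisfies the hypotheses of $(\mathrm P_\delta)$. This case therefore has probability at most $\varepsilon^{3/2}$, and it contributes at most $K\varepsilon^{5/4}\le Kd$.

If $\Delta>\varepsilon$, let $\Delta'=\min(\Delta,w)$. For a small constant $c_1$, the velocity is at most $-\Delta'/2$ in the zone $|z|\le c_1\sqrt{\Delta'}$. Above this zone $F'\ge\kappa$, and below it $F'\le-\kappa$, where $\kappa=c\sqrt{\Delta'}$. Since $\kappa\ell\ge cd^{-0.55}$, equation~\eqref{good} prevents the path from staying above the zone throughout $[t-\ell,t-\ell/2]$. It takes a time at most $K/\sqrt{\Delta'}\le\ell/4$ to cross the zone, so it lies below the zone on $[t-\ell/4,t]$. Comparing the two windows gives
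\[
|x(u)-x(v)|\le2Re^{-\kappa\ell/4}+\int_0^{\ell/4}e^{-\kappa\tau}|\eta(u-\tau)-\eta(v-\tau)|\,d\tau .
\]
The first term is at most $d$. Each increment of $\eta$ here is Gaussian, with $L^{10}$ norm at most $Kd$. On $\Delta>w$ the integral contributes at most $Kd$. Divide the remaining range into shells $\delta/2<\Delta\le\delta$, with $\delta=2^{-j}w\ge\varepsilon$. By H\"older's inequality and $(\mathrm P_\delta)$, a shell contributes at most
\[
K\delta^{-1/2}\,d\,(\delta^{3/2})^{2/5}=Kd\,\delta^{1/10},
\]
which is summable over $j$.

Altogether $\|r(u)-r(v)\|_2\le Kd$, and so $\|\eta(u)-\eta(v)\|_2\le Kgd\le d/4$.
\end{proof}

\subsection*{Erasing the Past}

To prove the pseudogap, we will compare units that linger near threshold with units that flip late. The average activity of the late flippers is negative before they flip and positive afterward. Adding a small multiple of it to the input turns a lingering unit into a late flipper, so lingering cannot be much more probable than flipping late. The difficulty is that the late flippers may also have been positive in the remote past. We cancel that part of their activity with a second shift, which we now construct.

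Fix $\delta<g^{10}$ and a window $V=[t_1,t_2]$ satisfying the hypotheses of $(\mathrm P_\delta)$. The function $d(u)=D([u,t_2])$ is continuous and nonincreasing. An \emph{eraser at time $u$} with \emph{cost} $\Gamma\ge1$ is a shift $k$ such that
\[
\|k\|\le\Gamma,\qquad k(v)\ge e^{-(v-u)_+}\ \text{ on }[0,t_2],\qquad k(v)\le\Gamma e^{-\lambda(v-t_1)}\ \text{ on }V .
\]
Multiplication by $e^\tau$ \emph{advances} it to an eraser at time $u+\tau$ with cost $e^\tau\Gamma$.

\begin{lemma}
There is an eraser at time $0$ with cost $K/g$. If $(\mathrm C_d)$ holds for $\rho(\delta)\le d\le2g$, then at every time $u$ with $d(u)\ge\rho(\delta)$ there is an eraser with cost $\exp(d(u)^{-3/2})$.
\end{lemma}

\begin{proof}
Let $S=\{\sup_{[0,T]}|\eta|\le2w\}$. On $S$, solutions started in $[x_0,x_0+3]$ stay in $[b',K]$, where $-1\le F'\le-2\lambda$. Therefore
\[
\E\big[r(v)\mid S,\ \xi-x_0\in[2,3]\big]-\E\big[r(v)\mid S,\ \xi-x_0\in[0,1]\big]
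\]
lies between $ce^{-v}$ and $3e^{-2\lambda v}$. By equation~\eqref{sub}, a constant multiple of it is the required eraser at time $0$.

Now let $d=d(u)\ge\rho(\delta)$, so that $u<t_1$ and $\delta\le d^{10}$. By induction on $\lfloor\log_2(2g/d)\rfloor$, we may assume the result at all times where $d(\cdot)\ge2d$. Let $a\le u$ be the first time with $d(a)\le\rho(d)$. Either $a=0$ or $d(a)=\rho(d)\ge2d$. Since $\exp(\rho(d)^{-3/2})=\exp(\ln^{0.9}(1/d))\le d^{-1/2}$, there is an eraser $k$ at time $a$ with cost
\[
\Gamma=\max(K/g,\ d^{-1/2})\le K/d .
\]
If $u-a\le3/d$, advancing $k$ completes the proof. Otherwise put $u'=u-1/d>a+2/d$. If $d(u')\ge2d$, we advance the eraser at $u'$, at cost $\exp(1/d+(2d)^{-3/2})\le\exp(d^{-3/2})$.

In the remaining case $d\le d(u')<2d$. Here $A([u',t_2])>d^2$, since otherwise $(\mathrm C_{d(u')})$ would give
\[
d\le D([u,t_1])+D(V)\le d(u')/4+\delta<d .
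\]
Hence $A([u',t_1])\ge d^2-\delta^2$. Let $B$ be the event that $R\le\ln(1/d)$, that $\osc_{[a,t_2]}\eta\le3w$, that $x\le-b$ at some time in $[a,a+1/d]$, and that $x$ has a zero in $[u',t_1]$. Lemma~1 and symmetry give $\P(B)\ge d^2/4$.

On $B$ the input reaches $7w$ during $[a,t_2]$, so $\eta\ge w$ throughout this interval. Consequently $x\le0$ on $[a,u']$ and $x\ge x_0$ on $[t_1+K,t_2]$. Concentration also gives $\P(B)\le2e^{-c/g^2}$, which forces $d\le g^2$. Thus in this case $\Gamma\le Kd^{-1/2}$.

We compare $x$ with $\tilde x=x^{Mk}$, where $M=K\ln(1/d)$. Since $k\ge0$, the difference $y=\tilde x-x$ is nonnegative and obeys $\dot y\ge-y$ on $[0,t_2]$. On $B$ we have $\tilde x(a)\ge-\ln(1/d)$, and the shifted input exceeds $M/3$ on $[a,a+1]$. Because $F(x)\ge-x-s$, a large enough constant in $M$ ensures $\tilde x\ge x_0$ at time $a+1$, and hence on $[a+1,t_2]$. It follows that $y(v)\ge x_0e^{-(v-u')_+}$ there. The inequality $\tanh(x+y)-\tanh x\ge\min(y,1)e^{-2|x|-2}$ then gives, on $B$,
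\[
r^{Mk}(v)-r(v)\ge cd^2e^{-(v-u')_+},\qquad a+1\le v\le t_2 .
\]
For an upper bound on $B$, note that $y\le KM\Gamma$ at all times. After $t_1+K$ both solutions are at least $x_0$, so $\dot y\le-2\lambda y+M\Gamma e^{-\lambda(v-t_1)}$. Thus $y(v)\le KM\Gamma e^{-\lambda(v-t_1)}$ on $V$.

Since $3k\ge1$ on $[0,a+1]$, these bounds show that
\[
3k+Kd^{-2}\,\E[r^{Mk}-r\mid B]
\]
is an eraser at time $u'$. By equation~\eqref{sub}, its cost is at most $Kd^{-5}e^{M^2\Gamma^2/2}\le\exp(Kd^{-1}\ln^2(1/d))$. After we advance it by $1/d$, the cost is still less than $\exp(d^{-3/2})$.
\end{proof}

\subsection*{The Pseudogap}

\begin{lemma}
Let $\delta<g^{10}$, and suppose that $(\mathrm C_d)$ holds for $\rho(\delta)\le d\le2g$. Then $(\mathrm P_\delta)$ holds. Moreover, for every $0<p<2$, the probability in $(\mathrm P_\delta)$ is at most $K_p(\delta/g)^p$, where $K_p$ depends only on $s$ and $p$.
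\end{lemma}

\begin{proof}
Let $a\le t_1$ be the first time with $d(a)\le\rho(\delta)$. Lemma~3 provides an eraser $k$ at time $a$ with cost $\max\big(K/g,\exp(\ln^{0.9}(1/\delta))\big)\le1/\delta$. For $a\le t\le t_1$, define the late flippers by
\[
B_t=\{\eta\ge w\text{ on }[a,t_2],\ \ x(t)<0<x(t_1)\}.
\]
The probability of $B_t$ is continuous in $t$ and vanishes at $t_1$. Let $t$ be the first time in $[a,t_1]$ at which it is at most $\delta^2/g^2$. If $t>a$, it equals $\delta^2/g^2$, and we put $h_0=\E[r\mid B_t]$. If $t=a$, we put $h_0=q$.

In both cases $\|h_0\|\le1/\delta$. Also $h_0\le1$ on $[0,a]$, $h_0\le0$ on $(a,t]$, and $h_0\ge c_0$ on the second half of $V$, for a constant $c_0>0$. On that half, $k\le\delta^{-1}e^{-\lambda|V|/2}\le c_0/2$. Therefore $h=6\delta(h_0-k)/c_0$ satisfies
\[
h\le0\text{ on }[0,t],\qquad h\ge3\delta\text{ on the second half of }V,\qquad \|h\|\le K,\qquad \sup|h|\le Kg\le w .
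\]

Let $G$ be the event in $(\mathrm P_\delta)$ with the additional conditions $R\le\ln(1/\delta)$, $\osc_{[a,t_2]}\eta\le3w$ and $\osc_V\eta\le\delta$. These remove only a $\delta$-negligible set, by Lemma~1 and by equation~\eqref{short} with $d=\delta^{10/9}$.

On $G$, both $\eta$ and $\eta+h$ exceed $w$ on $[a,t_2]$. Since $x(t_1)<0$, we have $x(t)<0$, and monotonicity gives $x^h(t)<0$. On the second half of $V$ the shifted input is at least $\eta_\m+\delta$, so $x^h$ rises at speed at least $\delta$ while it is nonpositive. Since $\delta|V|/2>R+w$, it follows that $x^h(t_2)>0$. The shifted path therefore either belongs to $B_t$ or has a zero in $V$.

Without the shift, these two possibilities have total probability at most $\delta^2/g^2+\delta^2$. Equation~\eqref{cm}, H\"older's inequality and $\|h\|\le K$ now give $\P(G)\le K_p(\delta/g)^p$. The negligible set is absorbed into this bound. For $p=1.8$, the bound is at most $K\delta^{1.62}\le\delta^{3/2}$.
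\end{proof}

We can now close the induction. For $g^{10}\le\delta\le w$, statement $(\mathrm P_\delta)$ follows from $\P(\eta(t_1)\ge9w)\le e^{-c/g^2}\le g^{15}$. For smaller $\delta$, Lemmas~2 and~4 derive it from the statements $(\mathrm P_{\delta'})$ with $\delta'\ge\rho(\delta)^{0.9}\ge2\delta$. Under assumption~\eqref{boot}, all the statements $(\mathrm P_\delta)$ and $(\mathrm C_d)$ are therefore true.

\subsection*{Convergence of the Input}

\begin{lemma}
An interval $I\subset[0,T]$ with $D(I)\le d\le2g$ is a union of at most $d^{-5}$ intervals with $D\le d/4$.
\end{lemma}

\begin{proof}
By equation~\eqref{lip}, any segment of length at most $2/d$ is a union of at most $Kd^{-2}$ intervals with $D\le d/4$. We may thus assume $|I|>2/d$. Remove an initial segment of length $1/d$, and call the remainder $I'$.

Outside a $d$-negligible event, $\osc_I\eta\le3w$ and $|x|>b$ at some time in the initial segment. If such a path has a zero in $I'$, then $|\eta|$ reaches $7w$. The input then has one sign throughout $I$, and the zero is unique.

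The time of the first zero in $I'$ has no atoms at finite times. We can therefore cut $I'$ into at most $2d^{-2}+1$ pieces, each containing that time with probability at most $d^2/2$. Every piece has $A\le d^2$. By $(\mathrm C_d)$, it has $D\le d/4$ once end segments of length at most $1/d$ are removed. Subdividing all the removed segments gives at most $Kd^{-4}\le d^{-5}$ intervals.
\end{proof}

Applying Lemma~5 with $d=2g,\ 2g/4,\ 2g/16,\dots$ shows that, for every $\varepsilon\le2g$, the interval $[0,T]$ is a union of at most
\begin{equation}
n(\varepsilon)=\exp\big(K\ln^2(1/\varepsilon)\big)
\label{cover}
\end{equation}
intervals with $D\le\varepsilon$. Dudley's bound gives
\begin{equation}
\E\sup_{[0,T]}|\eta|\le Kg\ln(1/g)\le w/2 .
\label{supbound}
\end{equation}
The left side is continuous in $T$ and is at most $g$ at $T=0$. We have shown that it is at most $w/2$ whenever it is at most $w$. Hence equations~\eqref{boot}, \eqref{cover} and~\eqref{supbound} hold for every $T$.

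Because $n(\varepsilon)$ does not depend on $T$, there cannot be infinitely many disjoint intervals with $D>\varepsilon$. Thus $D([t,\infty))\to0$. Dudley's bound then gives $\E\osc_{[t,\infty)}\eta\to0$, so $\eta(t)$ converges almost surely to a centered Gaussian variable $\eta_\infty$.

\subsection*{The Selected Fixed Point}

We now complete the proof of Theorem~1. The path $x$ is bounded, and at late times any level where $F+\eta_\infty\ne0$ can be crossed in only one direction. Such levels are dense, so $x(t)$ converges, necessarily to a zero of $F+\eta_\infty$. Both $x$ and $\eta$ are dominated by $s+|\xi|+\sup|\eta|\in L^2$, so the convergence also holds in mean square.

If $|x_\infty|<x_\m$, then $\int_0^TF'(x)\to\infty$, and Lemma~1(iii) with $d\to0$ shows that this has probability zero. If $|x_\infty|=x_\m$, then $|\eta_\infty|=\eta_\m$, which also has probability zero. A change of sign requires $\sup|\eta|\ge F(\min(|\xi|,x_\m))\ge c\min(|\xi|,1)$. By independence and equation~\eqref{supbound}, this has probability at most $Kg\ln(1/g)$. This proves (a).

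For fixed $\delta$, the windows $[t,t+\delta^{-10/9}]$ satisfy the hypotheses of $(\mathrm P_\delta)$ when $t$ is large, because $x_\infty\ne0$. Fatou's lemma and symmetry give the first claim in (b), and the sharper bound of Lemma~4 gives the second.

By equation~\eqref{fold},
\[
(\cosh^2x_\infty-s)^2\ge F'(x_\infty)^2\ge c\min(\Delta_\infty,1).
\]
The first claim in (b) implies $\E[1/\Delta_\infty]\le K$, which proves (c). Finally, the right side of equation~\eqref{limit} tends to zero as $t,u\to\infty$, which proves (d).

\section*{Analysis of the Stationary Solutions}

We turn to Theorem~2. A stationary solution has no initial condition from which to build an eraser, so we use a different argument. Fluctuations lower the effective switching threshold, and they lower it further over longer times. The units that could flip during a short interval have then already been flipped during a longer one.

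\subsection*{The Effective Threshold}

Let $(x,\eta)$ be stationary, and let $X(t)=\int_0^\infty e^{-v}\eta(t-v)\,dv$, a stationary Gaussian process with variance at most $g^2$. Integrating equation~\eqref{mf} from the remote past gives $|x-X|\le s$. Hence equations~\eqref{lip} and~\eqref{short} remain valid, and $|x(t)|>\ln(1/d)$ is $d$-negligible at any given time.

Put $\zeta(t)=\eta(t)-\eta(0)$. For a constant $\theta$, let $y_\theta$ solve
\[
\dot y_\theta=F(y_\theta)+\zeta+\theta,\qquad y_\theta(0)=-x_0 .
\]
For $T>0$, let $H_T$ be the unique $\theta$ with $y_\theta(T)=0$. By monotonicity, $H_T$ is a $1$-Lipschitz function of $\zeta$ in the supremum norm on $[0,T]$. It is therefore concentrated, on the scale $D([0,T])$, around the \emph{effective threshold} $\mu(T)=\E H_T$. This function is continuous, by dominated convergence. Since a solution needs an input of at least $\eta_\m$ to pass $-x_\m$,
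\begin{equation}
\mu(T)\ge\eta_\m-\E\osc_{[0,T]}\eta .
\label{mu}
\end{equation}
For $\theta\le6w$, let $T(\theta)$ be the first time at which $\mu=\theta$, or infinity if there is none.

\begin{lemma}
Let $d\le2g$, $\varepsilon=\sqrt d$ and $5w\le\theta\le6w-\varepsilon$. Suppose that $T=T(\theta)$ is finite and $D([0,T])\le d$. Then $T'=T(\theta+\varepsilon)$ satisfies $2/d<T'\le T$ and $D([0,T'])\le d/4$.
\end{lemma}

\begin{proof}
Put $\ell=1/d$. Continuity gives $T'\le T$, and equations~\eqref{short} and~\eqref{mu} give $T'>2\ell$. Below we discard a bounded number of $d$-negligible events. We may thus assume that $\eta$ is within $Kd^{0.95}\ll\varepsilon$ of $\eta(0)$ on each window of length at most $2\ell$ that we use, that $|x|\le\ln(1/d)$ at the start of each such window, and that each $H$ we use is within $\varepsilon/16$ of its mean. Write $L=(-\infty,-b']$.

\emph{Units beyond the threshold have flipped.} Suppose $\eta(0)\ge\theta+\varepsilon/4$, and let $y=y_{\theta+\varepsilon/8}$, so that $y(T)>0$. On $[0,\ell]$ we have $y\in L$, and as long as $x<y$ the difference $y-x$ decreases at rate at least $\varepsilon/8$. Since $\varepsilon\ell/8>\ln(1/d)$, we get $x\ge y$ from time $\ell$ onward. Thus $x(T)>0$, and then $x(T+\ell)\ge x_0$. The mirror argument also applies, because $\zeta$ has a symmetric law. By stationarity, at any given time and outside a negligible event,
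\begin{equation}
\pm\eta(t)\ge\theta+\varepsilon/3\quad\Longrightarrow\quad\pm x(t)\ge x_0 .
\label{swept}
\end{equation}

\emph{The other units stay where they are.} Fix $0\le\tau\le T'$ and suppose $x(0)\in L$. Then $\eta(0)<\theta+\varepsilon/3$, so $x$ stays in $L$ on $[0,\ell]$. For $\tau>\ell$, consider $y=y_{\theta+\varepsilon/2}$ and $\tilde y=y_{\theta+3\varepsilon/4}$. The same overtaking argument gives $x\le y\le\tilde y$ from time $\ell$ onward. Since $\mu(\tau)\ge\theta+\varepsilon$, we have $\tilde y(\tau)<0$. The input to $\tilde y$ is positive on $[\tau-\ell,\tau]$, so $\tilde y<0$ on this whole window.

If $y\ge-b$ throughout the first half of the window, then $\tilde y-y$ grows there at rate at least $\varepsilon/4$. This is impossible, because $\varepsilon\ell/8>b$. So $y$ falls below $-b$, enters $L$ and remains there until $\tau$. Hence $x(\tau)\in L$, and $\P(x(0)\in L,\ x(\tau)\notin L)$ is negligible.

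By stationarity, $\P(x(0)\notin L,\ x(\tau)\in L)$ has the same value. The same conclusions hold for $-L$. Outside a negligible event, $x$ therefore lies in the same one of the three sets $L$, $-L$ and $(-b',b')$ at all the times $-\ell,\ 0,\ 2\ell,\ \tau-\ell,\ \tau,\ \tau+2\ell$.

\emph{Contraction.} If that set is $L$ or $-L$, equation~\eqref{swept} shows that $x$ stays in it on $[-\ell,0]$ and on $[\tau-\ell,\tau]$, and there $F'\le-2\lambda$. If the set is $(-b',b')$, then $|\eta(0)|\le6w$. In this case $|x|\le b$ on $[0,\ell]$ and on $[\tau,\tau+\ell]$, since otherwise $x$ would enter $\pm L$ and still be there at time $2\ell$ or $\tau+2\ell$. On $[-b,b]$ we have $F'\ge c$. Integrating forward in the first case and backward in the second gives
\[
|x(\tau)-x(0)|\le d+\int_0^\ell e^{-cv}\,|\eta(\tau\mp v)-\eta(\mp v)|\,dv .
\]
Hence $\|r(\tau)-r(0)\|_2\le Kd$, and $D([0,T'])\le Kgd\le d/4$.
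\end{proof}

If $T(5w)$ were finite, we could iterate Lemma~6 with $d_n=2g\,4^{-n}$, $\theta_0=5w$ and $\theta_{n+1}=\theta_n+\sqrt{d_n}<6w$. This would give $T(5w)>2/d_n$ for every $n$, a contradiction. Therefore
\begin{equation}
\mu(T)>5w\quad\text{for all }T>0 .
\label{forever}
\end{equation}

\subsection*{Autocorrelation}

Let $y^-=y_{4w}$, and let $y^+$ be the solution started at $+x_0$ with input $\zeta-4w$. By equation~\eqref{forever}, concentration and symmetry,
\begin{equation}
\P\big(y^-(T)<0<y^+(T)\big)\ge1/2\quad\text{for all }T>0 .
\label{apart}
\end{equation}
We show that this is impossible if the spectral measure of $\eta$ has a nonatomic part.

In that case $X$ is distributed as a sum $X_1+X_2$ of independent stationary Gaussian processes, where $X_1$ has a nonzero, nonatomic spectral measure. Such a process is weakly mixing (Cornfeld et al., 1982). Put $\ell_0=s/w$. The law of $X_1$ has full support among continuous functions on $[0,\ell_0]$. Indeed, its support is a closed subspace, and a signed measure annihilating this subspace has an entire Fourier transform with uncountably many zeros, so it vanishes. Thus for every $M$ the events $S_n=\{X_1>M\text{ on }[n,n+\ell_0]\}$ have positive probability.

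The union of the $S_n$ over any set of integers of positive density has probability one. Otherwise its complement would be an event of positive probability disjoint from all these $S_n$, contrary to weak mixing. By the ergodic theorem, there is almost surely a set of integers $n$ of positive density on whose windows $[n,n+\ell_0]$ the process $X_2$ is uniformly bounded. Conditioning on $X_2$, we conclude that $X$ almost surely exceeds every level throughout some window of length $\ell_0$.

The differences $y^\pm-X$ are bounded in time, so there is such a window on which both $y^\pm$ exceed $x_\m$. As long as the gap $y^+-y^-$ is positive, it is at most $2s$, and on this window it decreases at rate at least $8w$. The gap therefore closes, and $y^-\ge y^+$ ever after. This contradicts equation~\eqref{apart} for large $T$.

The spectrum is thus purely atomic and $C$ is almost periodic. An almost periodic function with a limit is constant, and $C(\tau)=C(0)$ implies $x(\tau)=x(0)$ almost surely. This proves Theorem~2.

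\section*{Discussion}

The mean-field phase diagram of the bistable network contains a frozen region along the whole half-line $g=0$, $s>1$. In this region a randomly initialized network retains almost all of its initial sign pattern, and no stationary state has a continuous component in its spectrum. Together with the numerical evidence of Stern et al.\ (2014) for chaos at larger gains, this points to a further transition line inside their region of stable fixed points. The growth of the correlation time that they observed at large $s$ may mark the approach to that line. Our constants are far too crude to locate it.

The limit $N\to\infty$ is taken first in all our statements. We have not bounded the time at which the last unit of a finite network stops moving, and we have not excluded almost periodic stationary solutions, although Theorem~1 shows that Gaussian initial conditions do not lead to them. The bound $O(\delta^p)$ for all $p<2$ is consistent with a density that vanishes linearly at the switching threshold. A matching lower bound, and the rate at which the activity dies out, remain to be found.

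\section*{References}
\begin{list}{}{\setlength{\leftmargin}{0.2in}\setlength{\itemindent}{-0.2in}\setlength{\itemsep}{0pt}}
\item Adler, R.J. \& Taylor, J.E. (2007) Random Fields and Geometry. Springer.
\item Ben Arous, G. \& Guionnet, A. (1995) Large deviations for Langevin spin glass dynamics. Probab.\ Theory Relat.\ Fields 102:455--509.
\item Bogachev, V.I. (1998) Gaussian Measures. American Mathematical Society.
\item Cabana, T. \& Touboul, J. (2013) Large deviations, dynamics and phase transitions in large stochastic and disordered neural networks. J.\ Stat.\ Phys.\ 153:211--269.
\item Cornfeld, I.P., Fomin, S.V. \& Sinai, Ya.G. (1982) Ergodic Theory. Springer.
\item H\'ebraud, P. \& Lequeux, F. (1998) Mode-coupling theory for the pasty rheology of soft glassy materials. Phys.\ Rev.\ Lett.\ 81:2934--2937.
\item Marino, R., Livi, R. \& Politi, A. (2026) Multiplicity of stable attractors in disordered neural models. arXiv:2607.22047.
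\item M\"uller, M. \& Wyart, M. (2015) Marginal stability in structural, spin and electron glasses. Annu.\ Rev.\ Condens.\ Matter Phys.\ 6:177--200.
\item Scardecchia, M. (2025) Learning by steering the neural dynamics: a statistical mechanics perspective. arXiv:2510.11984.
\item Sompolinsky, H., Crisanti, A. \& Sommers, H.J. (1988) Chaos in random neural networks. Phys.\ Rev.\ Lett.\ 61:259--262.
\item Stern, M., Istrate, N. \& Mazzucato, L. (2023) A reservoir of timescales emerges in recurrent circuits with heterogeneous neural assemblies. eLife 12:e86552.
\item Stern, M., Sompolinsky, H. \& Abbott, L.F. (2014) Dynamics of random neural networks with bistable units. Phys.\ Rev.\ E 90:062710. arXiv:1409.2535.
\item Yang, G. (2019) Tensor programs I: Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. arXiv:1910.12478.
\end{list}

\end{document}
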